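\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,float,algorithm,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lsc}{\Phi_{lsc}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\title{Short proximal paths and globally convergent local algorithms\\ for abstract convex functions with small jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
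We determine when abstract proximal algorithms can reach a global minimum while inspecting the objective only near the current iterate. Let $f$ be proper and lower semicontinuous on $\R^d$, with a minimizer within distance $R$ of the starting point. For a random center, the proximal points with weights between $b$ and $\alpha$ form a path of expected length at most $R\sqrt{3d\log(\alpha/b)}$. This needs no convexity, continuity or Kurdyka--\L ojasiewicz inequality. Concave abstract subgradients can be recognized on balls of radius $r$ if $r$ exceeds the largest jump $j_f$ of the proximal maps, and not if $r<j_f$. If $2j_f\le r\le R$ and subproblems on such balls are solved exactly, an approximate global minimizer is reached in $O(\sqrt d\,R/r)$ expected steps, up to logarithms. For $C^3$ functions with bounded third derivative and $j_f=0$, global accuracy $\varepsilon$ is reached with probability at least $1/2$ in $\tilde O(d^2/\varepsilon)$ Newton steps. The length estimate also shows that the Delaunay graph of every finite subset of $\R^d$ has stretch at most $\sqrt{10d}$.
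\end{abstract}

\section{Introduction}

The aim of this paper is to find out when a proximal algorithm for a nonconvex function can converge globally although each step sees only a small neighborhood of the iterate.

The framework is abstract convexity \cite{Pall,Rub} with respect to the class $\lsc^\R$ of functions $-a\Vert x\Vert^2+\langle u,x\rangle+c$. Every proper lower semicontinuous (lsc) function that is bounded below is a supremum of such functions \cite[Proposition 6.3]{Rub}. Bednarczuk, Lorenz and Tran \cite{BLT} built proximal algorithms on this class; see also \cite{BT}. By \cite[Theorem 3.4]{BLT}, their abstract proximal operator at $z$ is the union of the sets
\begin{equation}\label{eq:P}
P_a(z)=\argmin_y\ f(y)+a\Vert y-z\Vert^2
\end{equation}
over all weights $a\ge0$. Their convergence theorem \cite[Theorem 4.4]{BLT} is global, but so is the information it uses. An abstract subgradient is an inequality on the whole space, and the subproblem with weight zero is the original problem. This leaves open how much of the work can be done locally, and at what cost.

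We answer this in $\R^d$ by reading the abstract proximal operator as a path $a\mapsto P_a(z)$ that leads to the global minimum and may jump on the way. Let $R$ bound the distance from the starting point to a minimizer. Let $j_f$ be the supremum of the diameters of those sets \eqref{eq:P}, $a>0$, that have at most two points.
\begin{enumerate}
\item \emph{The path is short.} For every lsc $f$ and a random center, its expected length between the weights $b<\alpha$ is at most $R\sqrt{3d\log(\alpha/b)}$ (Theorem \ref{thm:length}). Both square roots are needed, and no such bound holds for a fixed center.
\item \emph{The jumps decide locality.} The subgradient inequality with $a\ge0$ can be tested on balls of radius $r$ if $r>j_f$, and cannot if $r<j_f$ (Theorem \ref{thm:local}).
\item \emph{Local steps converge globally.} Let $2j_f\le r\le R$. Up to logarithms, $O(\sqrt d\,R/r)$ expected steps of length at most $r$ give an approximate global minimizer (Theorem \ref{thm:path}). So do $O(R^2/r^2)$ deterministic steps if the bound $R$ holds on the whole initial sublevel set (Theorem \ref{thm:ppa}). The smaller bound is optimal, up to a logarithm, among sequences that move in $\dom f$ by such steps.
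\item \emph{Smooth functions without jumps are tractable.} If $j_f=0$ and $f\in C^3$ has third derivative bounded by $M$, then $\tilde O(d^2MR^3/\varepsilon)$ Newton steps give global accuracy $\varepsilon\le MR^3$ with probability at least $1/2$ (Theorem \ref{thm:newton}).
\end{enumerate}
In item 3 we count steps, each of which solves subproblems on one ball exactly, and we do not bound the cost of doing so. Item 4 uses only gradients and Hessians. We leave open whether nonsmooth functions with $j_f=0$ can be minimized with polynomially many subgradient evaluations.

\subsection{Background and state of the art}

For nonconvex functions, finite length of proximal sequences is usually derived from a Kurdyka--\L ojasiewicz inequality, and the limit is only a critical point \cite{ABS}. Without such an inequality, the path $a\mapsto P_a(z)$ can have infinite length even for a smooth convex function in the plane \cite{BP}.

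Global convergence beyond convexity is known under sufficient conditions such as prox-convexity \cite{GL}. Exact minimization over balls is studied under ball-convexity and alignment conditions in \cite{Brox1,Brox2}. For convex functions it can be accelerated if the centers of the balls may make long moves \cite{Carmon}. The condition on $j_f$ is also necessary, apart from the borderline case $r=j_f$, once $f$ may be perturbed by elementary functions.

The passage from local to global abstract subgradients is Rolewicz's globalization property \cite{Pall}. For sets, the case $j_f=0$ is closely related to Banchoff's spherical two-piece property \cite{Ban} and to connected metric projections \cite{Vla}. Theorem \ref{thm:local} is also a counterpart of the fact that exact neighborhoods in combinatorial local search are given by polytope adjacency \cite{Sav}.

Following a random line of objectives is the idea behind probability-one homotopies \cite{CMY} and the shadow vertex method \cite{Bor}. The closest earlier work to our length estimate is that of Bonifas and Dadush \cite{BD}, who bound the number of Voronoi cells of a lattice crossed by randomized segments. We take the randomized segments from there. Our estimate uses no lattice structure and applies to every lsc function bounded below.

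Planar Delaunay graphs have bounded stretch \cite{DFS,Xia}. For $d\ge3$, the results known to us concern special point sets: lattices \cite{BD}, Poisson processes \cite{CD} and points on a two-dimensional sphere \cite{BPS}.

\subsection{Notation}

Throughout, $X=\R^d$ and $f:X\to(-\infty,+\infty]$ is proper, lsc and bounded below. We put $f^*=\inf f$ and $S=\argmin f$. The closed ball is $B(x,r)$, the indicator function of $K$ is $\iota_K$, and $\lambda_{\min}$ denotes the smallest eigenvalue. The letter $C$ stands for absolute constants, and $\tilde O$ hides logarithmic factors.

\subsection{Outline}

Section \ref{sec:sub} introduces the jump $j_f$. Section \ref{sec:length} proves the length estimate. Section \ref{sec:ppa} treats locality and the proximal point algorithm with short steps. Sections \ref{sec:path} and \ref{sec:newton} follow the random path, first by local minimization and then by Newton steps. Section \ref{sec:ex} gives examples and the application to Delaunay graphs.

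\section{$\lsc^\R$-Subdifferentials and Their Jumps}\label{sec:sub}

We drop additive constants and identify $\phi=-a\Vert\cdot\Vert^2+\langle u,\cdot\rangle$ with $(a,u)\in\R^{d+1}$. The subsets with $a\ge0$ and $a>0$ are denoted by $\lsc^\ge$ and $\lsc^>$.

\begin{definition}[\cite{Pall,Rub}]
For $x\in\dom f$, we write $\phi\in\partial_{lsc}^\R f(x)$ if
\begin{equation}\label{eq:sub}
f(y)-f(x)\ge\phi(y)-\phi(x)
\end{equation}
for all $y\in X$. The inverse map and the conjugate are
\[
Y(\phi)=\argmin(f-\phi),\qquad \Psi(\phi)=\sup(\phi-f).
\]
\end{definition}

Thus $P_a(z)=Y(a,2az)$. Let $a>0$ and $y\in P_a(z)$. Comparing $y$ with $w\in\dom f$ and with $x^*\in S$ gives
\begin{align}
\Vert y-z\Vert&\le\Vert w-z\Vert+\sqrt{(f(w)-f^*)/a},\label{eq:b1}\\
\Vert y-z\Vert&\le\Vert x^*-z\Vert,\qquad f(y)-f^*\le a\Vert x^*-z\Vert^2.\label{eq:b2}
\end{align}

\begin{lemma}\label{lem:Y}
On $\lsc^>$, the map $Y$ has nonempty values and a closed graph, and it is locally bounded. The function $\Psi$ is finite and convex there, and
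\[
\partial\Psi(\phi)=\conv\{(-\Vert y\Vert^2,y):y\in Y(\phi)\}.
\]
\end{lemma}
\begin{proof}
Fix $w\in\dom f$. For $\phi$ in a compact subset of $\lsc^>$, all $y$ with $(f-\phi)(y)\le(f-\phi)(w)$ lie in one compact set on which $f$ is bounded. Lower semicontinuity gives the claims on $Y$. Locally, $\Psi$ is a maximum over this compact set of functions that are affine in $\phi$ and upper semicontinuous in $y$. The subdifferential of such a maximum is the convex hull of the active gradients \cite[Theorem VI.4.4.2]{HUL}.
\end{proof}

\begin{definition}
The \emph{jump} of $f$ is
\[
j_f=\sup\{\Vert x-y\Vert: Y(\phi)=\{x,y\}\text{ for some }\phi\in\lsc^>\}\in[0,+\infty],
\]
where $x=y$ is allowed.
\end{definition}

In particular, $j_f=0$ if all proximal sets are connected. Sets with more than two points can be ignored because generic segments miss them. Given $\phi^*=(a^*,u^*)\in\lsc^\ge$ and $\alpha>0$, consider the segments
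\begin{equation}\label{eq:seg}
\phi_{z,t}=(1-t)\phi^*+t\psi_z,\qquad \psi_z=(\alpha,2\alpha z),\qquad z\in X,\ 0<t\le1 .
\end{equation}

\begin{lemma}\label{lem:generic}
\begin{enumerate}[label=(\roman*)]
\item For each $t$, the set $Y(\phi_{z,t})$ is a singleton for almost every $z$.
\item If $a^*\ne\alpha$, then for almost every $z$ all the sets $Y(\phi_{z,t})$, $0<t\le1$, have at most two points, and hence diameter at most $j_f$.
\end{enumerate}
In particular, for almost every $z$, all the sets $P_a(z)$, $a>0$, have diameter at most $j_f$.
\end{lemma}
\begin{proof}
(i) For fixed $a>0$, the convex function $\Psi(a,\cdot)$ is differentiable almost everywhere, and every point of $Y(a,u)$ is a subgradient of it at $u$.

(ii) Three points of a paraboloid are never collinear. Hence $\dim\partial\Psi(\phi)\ge2$ whenever $Y(\phi)$ contains three points. For a convex function of $n$ variables, the set where the subdifferential has dimension at least two has $\sigma$-finite $(n-2)$-dimensional Hausdorff measure \cite{Zaj,AAC}. Here $n-2=d-1$. As $a^*\ne\alpha$, the parameter $z$ is a smooth function of $\phi_{z,t}$. The image of the exceptional set under this function is therefore Lebesgue null in $X$.

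For the last claim, take $\phi^*=0$ and $\alpha=1,2,\dots$
\end{proof}

\section{Length of the $\lsc^\R$-Proximal Path}\label{sec:length}

The \emph{length} of $Y$ along a continuous path $t\mapsto\phi_t$ in $\lsc^>$ is the supremum of $\sum_i\Vert y_i-y_{i-1}\Vert$ over all $t_0<\dots<t_n$ with $Y(\phi_{t_i})=\{y_i\}$. Jumps thus count with their Euclidean size. For the segments \eqref{eq:seg}, the length is measurable in $z$: by Lemmas \ref{lem:Y} and \ref{lem:generic}(i), for almost every $z$ it suffices to use rational times and the endpoints.

The next lemma is our main tool. It bounds the speed of the path by the geometric mean of two quantities. One is a divergence in $z$ and the other is a derivative in $t$, so both can be integrated.

\begin{lemma}\label{lem:main}
Let $z$ be uniformly distributed in a ball $B$ of radius $\rho$, and let $\ell$ be the length of $Y$ along $\phi_{z,t}$, $t_0\le t\le1$, where $t_0>0$. Suppose that $c:[t_0,1]\to X$, $D:[t_0,1]\to\R$ and $V:B\to\R$ are continuous and that, for all $z\in B$,
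\begin{enumerate}[label=(\alph*)]
\item $Y(\phi_{z,t})\subset B(c(t),D(t))$ for $t_0\le t\le1$;
\item $(\psi_z-\phi^*)(y_1)-(\psi_z-\phi^*)(y_0)\le V(z)$ for $y_0\in Y(\phi_{z,t_0})$ and $y_1\in Y(\phi_{z,1})$.
\end{enumerate}
Then
\[
(\E\ell)^2\le\frac{d}{2\alpha\rho}\int_{t_0}^1\frac{D(t)}t\,dt\ \cdot\ \E V .
\]
\end{lemma}
\begin{proof}
The points $\phi_{z,t}$ fill a compact subset of $\lsc^>$. Near it, let $\Psi_k$ be the mollification of $\Psi$ at scale $1/k$, for large $k$. These functions are smooth and convex, and their gradients are uniformly bounded. Since $\nabla\Psi_k(\phi)$ is an average of nearby subgradients, all its cluster points lie in $\partial\Psi(\phi)$.

Put $e=\psi_z-\phi^*$, $H=\nabla^2\Psi_k(\phi_{z,t})$ and $y_k(z,t)=\nabla_u\Psi_k(\phi_{z,t})$. Then $\partial_ty_k$ is the $u$-part of $He$. As $H$ is positive semidefinite, $(He)_i^2\le H_{ii}\langle e,He\rangle$. Summing over the $u$-coordinates gives
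\[
\Vert\partial_ty_k\Vert^2\le\tr(H_{uu})\,\langle e,He\rangle .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\Big(\E\int_{t_0}^1\Vert\partial_ty_k\Vert\,dt\Big)^2\le\int_{t_0}^1\E\tr(H_{uu})\,dt\ \cdot\ \E\int_{t_0}^1\langle e,He\rangle\,dt .
\end{equation}

For the first factor, note that $\operatorname{div}_zy_k=2\alpha t\tr(H_{uu})$. By the divergence theorem, $\E\operatorname{div}_zy_k$ is $d/\rho$ times the average over $\partial B$ of the normal component of $y_k-c(t)$. Lemma \ref{lem:Y}, (a) and the reverse Fatou lemma give
\[
\limsup_k\E\tr(H_{uu})\le\frac{d\,D(t)}{2\alpha\rho\,t},
\]
and these expectations are bounded uniformly in $k$ and $t$.

In the second factor, the inner integral equals $\langle\nabla\Psi_k(\phi_{z,1})-\nabla\Psi_k(\phi_{z,t_0}),e\rangle$ and is uniformly bounded. Since $\langle(-\Vert y\Vert^2,y),e\rangle=e(y)$, Lemma \ref{lem:Y} and (b) show that its upper limit is at most $V(z)$.

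Finally, $y_k(z,t)\to y$ whenever $Y(\phi_{z,t})=\{y\}$. Hence $\ell\le\liminf_k\int\Vert\partial_ty_k\Vert\,dt$. Apply Fatou's lemma on the left of \eqref{eq:cs} and the reverse Fatou lemma on the right.
\end{proof}

\begin{theorem}\label{thm:length}
Let $S\ne\emptyset$, $R>0$ and $\dist(x_0,S)\le R$. Let $z$ be uniformly distributed in $B(x_0,R)$. For $0<b<\alpha$, the length $\ell$ of the path $a\mapsto P_a(z)$, $b\le a\le\alpha$, satisfies
\[
\E\ell\le R\sqrt{3d\log(\alpha/b)} .
\]
Every $y\in P_b(z)$ satisfies $f(y)\le f^*+4bR^2$.
\end{theorem}
\begin{proof}
Fix $x^*\in S\cap B(x_0,R)$. Use Lemma \ref{lem:main} with $\phi^*=0$ and $t_0=b/\alpha$, so that $Y(\phi_{z,t})=P_{t\alpha}(z)$. By \eqref{eq:b2}, (a) holds with $c=x_0$ and $D=3R$. Since $\psi_z(y)=\alpha\Vert z\Vert^2-\alpha\Vert y-z\Vert^2$, (b) holds with $V(z)=\alpha\Vert x^*-z\Vert^2$, and $\E V\le2\alpha R^2$. This gives the length bound. The last claim follows from \eqref{eq:b2}.
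\end{proof}

\begin{example}[The center must be random]
Let $d=1$ and $y_i=(-1)^i(1+i/N)$, $0\le i\le N$. Put $f(y_i)=y_i^{-2}$ and $f=+\infty$ elsewhere. Then $P_a(0)=\{y_i\}$ for $a=y_i^{-4}$. Thus $R=2$, but the length between the weights $1/16$ and $1$ is at least $2N$.
\end{example}

\begin{example}[The order is sharp]
Fix integers $n,K\ge1$. For $0\le i\le K$, let row $i$ consist of the points $((2l+i)/\sqrt K,\,1+i/K)\in\R^2$, $l\in\Z$. Let $g=v_i$ on row $i$ and $g=+\infty$ elsewhere, where $v_K=0$ and $v_i-v_{i+1}=10^{-i}/K$. Let $f$ be the sum of $n$ copies of $g$ in separate variables. We take $d=2n$, $x_0=0$, $R=\sqrt{5n}$, $\alpha=2$ and $b=10^{-K}$.

Call a block good if the second coordinate of $z$ in it lies in $[-2,0]$. This coordinate is symmetric with variance below $5/2$, so a block is good with probability at least $3/16$. In a good block, the squared distances $Q_i$ from $z$ to the rows satisfy $1/K\le Q_{i+1}-Q_i\le9/K$. Rows $i$ and $i+1$ therefore tie at a weight in $[10^{-i}/9,10^{-i}]$. These weights decrease strictly, so the path visits every row and makes $K$ jumps of size at least $1/\sqrt K$. Almost surely, different blocks jump at different weights. Hence
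\[
\E\ell\ge\tfrac3{16}n\sqrt K\ge\tfrac1{30}R\sqrt{d\log(\alpha/b)} .
\]
\end{example}

\section{$\lsc^\R$-Proximal Point Algorithm with Short Steps}\label{sec:ppa}

\subsection{Short Steps and Locality}

\begin{lemma}\label{lem:step}
Let $S\neq\emptyset$, $r>j_f$, $x\in\dom f$ and $\dist(x,S)>r$. There are $a>0$ and $y\in P_a(x)$ with $r-j_f\le\Vert y-x\Vert\le r$. Every such $y$ satisfies
\begin{equation}\label{eq:dec}
f(y)-f^*\le\Big(1-\frac{(r-j_f)^2}{\dist(x,S)^2}\Big)(f(x)-f^*).
\end{equation}
\end{lemma}
\begin{proof}
Let $x^*\in S$ be nearest to $x$. Take $z\in B(x,r/4)$ such that all $P_a(z)$ have diameter at most $j_f$. Let $A_1$ be the set of $a>0$ for which $P_a(z)$ meets $B(x,r)$. Let $A_2$ be the set of $a>0$ for which it meets $\{y:\Vert y-x\Vert\ge r\}$. Both sets are closed in $(0,\infty)$, and they cover it. By \eqref{eq:b1}, $A_1$ contains all large $a$. By \eqref{eq:b2}, $A_2$ contains all small $a$, because $\min_{B(x,r)}f>f^*$. So the two sets meet, which gives $a$ and $y\in P_a(z)$ with $r-j_f\le\Vert y-x\Vert\le r$.

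By \eqref{eq:b1} and \eqref{eq:b2}, this weight satisfies
\[
r-j_f\le2\Vert z-x\Vert+\sqrt{(f(x)-f^*)/a},\qquad \min_{B(x,r)}f-f^*\le a\Vert x^*-z\Vert^2 .
\]
Let $z\to x$, as Lemma \ref{lem:generic} permits. The weights stay in a compact subset of $(0,\infty)$, and the closed graph of $Y$ gives the first claim.

For the second claim, $f(y)+a\Vert y-x\Vert^2$ is at most $f(x)$ and at most $f^*+a\Vert x^*-x\Vert^2$. Average these bounds with weights $1-\theta$ and $\theta=\Vert y-x\Vert^2/\Vert x^*-x\Vert^2$. The terms containing $a$ cancel.
\end{proof}

\begin{theorem}\label{thm:local}
\begin{enumerate}[label=(\roman*)]
\item Let $r>j_f$, $x\in\dom f$ and $\phi\in\lsc^\ge$. If \eqref{eq:sub} holds for all $y\in B(x,r)$, then $\phi\in\partial_{lsc}^\R f(x)$.
\item Let $0<r<j_f$. There are $x\in\dom f$ and $\phi\in\lsc^>$ such that \eqref{eq:sub} holds on $B(x,r)$ but $\phi\notin\partial_{lsc}^\R f(x)$.
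\end{enumerate}
\end{theorem}
\begin{proof}
(i) For $\eta>0$, the function $h=f-\phi+\eta\Vert\cdot-x\Vert^2$ is lsc and coercive. Its proximal sets are proximal sets of $f$, so $j_h\le j_f$. The point $x$ minimizes $h$ on $B(x,r)$. By Lemma \ref{lem:step}, this ball must contain a global minimizer of $h$, so $x$ is one. Let $\eta\to0$.

(ii) Choose $\phi_0\in\lsc^>$ and $r'$ with $Y(\phi_0)=\{p,q\}$ and $r<r'<\Vert p-q\Vert$. Put $\phi=\phi_0+\eta\langle q-p,\cdot\rangle$, and let $x$ minimize $f-\phi$ on $B(p,r')$. As $\eta\downarrow0$ we have $x\to p$, since $p$ is the only minimizer of $f-\phi_0$ on this ball. For small $\eta$ we get $B(x,r)\subset B(p,r')$ and $\langle q-p,x\rangle<\langle q-p,q\rangle$. The first relation gives \eqref{eq:sub} on $B(x,r)$. The second gives $(f-\phi)(q)<(f-\phi)(x)$.
\end{proof}

\subsection{Convergence}

The next algorithm is the ball-proximal iteration of \cite{Carmon,Brox1}.

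\begin{algorithm}[H]\caption{Local Proximal Point Algorithm}\label{alg:ppa}
\begin{enumerate}
\item \textbf{Initialize:} $r>0$ and $x_0\in\dom f$.
\item \textbf{For $n\ge0$, update:} $x_{n+1}\in\argmin_{B(x_n,r)}f$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:ppa}
Let $S\ne\emptyset$ and $j_f<r\le R$. Assume that $\dist(x,S)\le R$ whenever $f(x)\le f(x_0)$. Then Algorithm \ref{alg:ppa} satisfies
\[
f(x_n)-f^*\le\big(1-(r-j_f)^2/R^2\big)^n(f(x_0)-f^*).
\]
The same bound holds for some sequence of abstract proximal steps $x_{n+1}\in P_{a_n}(x_n)$, $a_n\ge0$, of length at most $r$. If instead $r<j_f$, then for some $\phi\in\lsc^>$ the algorithm applied to $f-\phi$ has a nonoptimal fixed point.
\end{theorem}
\begin{proof}
If $B(x_n,r)$ meets $S$, the next point is a minimizer; for the proximal sequence take $a_n=0$. Otherwise apply Lemma \ref{lem:step}. The last claim is Theorem \ref{thm:local}(ii).
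\end{proof}

\section{$\lsc^\R$-Path-Following Algorithm}\label{sec:path}

Following a random path replaces the factor $R^2/r^2$ by $\sqrt d\,R/r$. Translate the coordinates so that the starting point is $x_0=0\in\dom f$. Assume that $S\ne\emptyset$ and
\begin{equation}\label{eq:data}
0<\sigma<r-j_f,\qquad R\ge\max\{r,\dist(0,S)\},\qquad \Delta\ge f(0)-f^*,\qquad 0<\varepsilon\le\Delta .
\end{equation}
Put $\alpha=16\Delta/r^2$, $b=\varepsilon/(4R^2)$ and $s_1=r/(4R)$. For $z\in B(0,R)$, define
\[
\chi_s=\begin{cases}\big((2-s)\alpha,\ 2s\alpha z\big),&s_1\le s\le1,\\ \big((2-s)\alpha+(s-1)b\big)\,(1,2z),&1\le s\le2.\end{cases}
\]
The first segment moves the center to $z$, and the second lowers the weight to $b$. Let $y_x(s)$ be the right limit at $s$ of the minimizer of $f-\chi_{s'}$ on $B(x,r)$, taken through those $s'$ for which it is unique. At $s=2$, take the minimizer itself.

\begin{algorithm}[H]\caption{Local Path-Following Algorithm}\label{alg:path}
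\begin{enumerate}
\item \textbf{Initialize:} draw $z$ uniformly from $B(0,R)$ and set $x_1=y_{x_0}(s_1)$.
\item \textbf{For $n\ge1$, while $s_n<2$, update:}
\begin{itemize}
\item $s_{n+1}$ is the first $s>s_n$ with $\Vert y_{x_n}(s)-x_n\Vert\ge\sigma$, or $2$ if there is none;
\item $x_{n+1}=y_{x_n}(s_{n+1})$.
\end{itemize}
\end{enumerate}
\end{algorithm}

Each step solves a one-parameter family of proximal subproblems. It uses only the values of $f$ on $B(x_n,r)$ and moves to a point of this ball.

\begin{theorem}\label{thm:path}
Under \eqref{eq:data}, Algorithm \ref{alg:path} is almost surely well defined and stops at a point $x_N$ with $f(x_N)\le f^*+\varepsilon$. Moreover,
\[
\E N\le2+\frac{R\sqrt d}{\sigma}\left(5+\sqrt{3\log\frac{64\Delta R^2}{\varepsilon r^2}}\right).
\]
\end{theorem}
\begin{proof}
The first segment is \eqref{eq:seg} with $\phi^*=(2\alpha,0)$. Its weight is at least $\alpha$, and its center $sz/(2-s)$ has norm at most $sR$. By \eqref{eq:b1} with $w=0$,
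\begin{equation}\label{eq:first}
Y(\chi_s)\subset B(0,2sR+r/4)\subset B(0,3sR),\qquad s_1\le s\le1 .
\end{equation}
Also $(\psi_z-\phi^*)(y)=\alpha\Vert y+z\Vert^2-\alpha\Vert z\Vert^2$. Lemma \ref{lem:main} applies with $D(s)=3sR$ and $V=16\alpha R^2$, and bounds the expected length by $R\sqrt{24d}$. Theorem \ref{thm:length} covers the second segment. Since $Y(\chi_1)$ is almost surely a singleton, the total length $\ell$ satisfies
\[
\E\ell\le R\sqrt d\,\big(5+\sqrt{3\log(\alpha/b)}\big).
\]

By Lemma \ref{lem:generic}, almost surely every $Y(\chi_s)$ has diameter at most $j_f$, and $Y(\chi_s)$ is a singleton on a dense set of times containing $2$. As $\ell<\infty$, the right limits $y(s)$ through these times exist; let $y(2)$ be the element of $Y(\chi_2)$. The function $y$ is right-continuous with variation at most $\ell$. Both $y(s)$ and its left limit $y(s-)$ belong to $Y(\chi_s)$.

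We show by induction that $x_n=y(s_n)$. By \eqref{eq:first}, $Y(\chi_{s_1})\subset B(0,3r/4)$. Hence the local and global minimizers agree for $s$ near $s_1$, and $x_1=y(s_1)$.

Suppose that $x_n=y(s_n)$. Let $s'$ be the first time after $s_n$ with $\Vert y(s')-x_n\Vert\ge\sigma$, or $2$ if there is none. For $s_n\le s\le s'$, the set $Y(\chi_s)$ contains a point of $B(x_n,\sigma)$, namely $x_n$ or $y(s-)$. Since $\sigma+j_f<r$, it lies in the interior of $B(x_n,r)$. By Lemma \ref{lem:Y}, this persists slightly beyond $s'$. The local and global minimizers agree at all these times, so $s_{n+1}=s'$ and $x_{n+1}=y(s')$.

All steps except possibly the first and last have length at least $\sigma$, so $N\le2+\ell/\sigma$. Finally, $x_N\in P_b(z)$ and $4bR^2=\varepsilon$.
\end{proof}

The integer lattice is a worst case, up to logarithms.

\begin{proposition}
For all $d$ and $0<r\le R$, there is a function $f$ with $j_f=r/2$ that satisfies the assumptions of Theorems \ref{thm:ppa} and \ref{thm:path}, with $\Delta=R^2$ and $\varepsilon=r^2/8$, and has the following property. Every sequence in $\dom f$ that starts at $0$ and has steps of length at most $r$ needs at least
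$\frac14\min\{R^2/r^2,\sqrt d\,R/r\}$
steps to reach accuracy $\varepsilon$.
\end{proposition}
\begin{proof}
Put $\nu=2R/r$. If $\nu^2\le d$, let $m\in\Z^d$ have $\lfloor\nu^2\rfloor$ entries equal to one and the others zero. Otherwise let all its entries equal $\lfloor\nu/\sqrt d\rfloor$. Then $\Vert m\Vert\le\nu$ and $\Vert m\Vert_1\ge\frac12\min\{\nu^2,\sqrt d\,\nu\}$.

Take $f=\iota_{(r/2)\Z^d}+\Vert\cdot-rm/2\Vert^2$. Its proximal sets are products of singletons and pairs of neighbors, so $j_f=r/2$. Only $rm/2$ has accuracy $\varepsilon$. A step changes the integer coordinates by at most $2$ in Euclidean norm, and hence by at most $4$ in $\ell_1$-norm.
\end{proof}

\section{Newton Path-Following for Functions without Jumps}\label{sec:newton}

In \cite[Examples 2.6 and 7.2]{BLT}, abstract subgradients are obtained from the smallest eigenvalue of the Hessian. The next result shows that, for $a\ge0$, this rule is valid everywhere exactly when $j_f=0$.

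\begin{proposition}\label{prop:hess}
Let $f\in C^2(X)$. Then $j_f=0$ if and only if, for all $x,y\in X$,
\begin{equation}\label{eq:hess}
f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\min\{\lambda_{\min}(\nabla^2f(x)),0\}\Vert y-x\Vert^2 .
\end{equation}
\end{proposition}
\begin{proof}
Let $j_f=0$, and let $a>0$ satisfy $\nabla^2f(x)+2aI\succ0$. Then $\phi=(a,\nabla f(x)+2ax)$ satisfies \eqref{eq:sub} near $x$, and hence everywhere by Theorem \ref{thm:local}(i). Letting $a$ decrease gives \eqref{eq:hess}.

If $j_f>0$, take $x$ and $\phi=(a,u)$ from Theorem \ref{thm:local}(ii). Then $\nabla f(x)=\nabla\phi(x)$ and $\nabla^2f(x)+2aI\succeq0$. So \eqref{eq:hess} would imply $\phi\in\partial_{lsc}^\R f(x)$, which is false.
\end{proof}

\begin{remark}\label{rem:cubic}
Let $j_f=0$, let $\nabla^2f$ be $M$-Lipschitz, and let $R$ be as in Theorem \ref{thm:ppa}. The cubic Newton method satisfies $f(x_{n+1})\le\min_yf(y)+\frac M3\Vert y-x_n\Vert^3$ \cite{NP}. By Lemma \ref{lem:step}, the gaps $\delta_n=f(x_n)-f^*$ obey $\delta_{n+1}\le(1-r^2/R^2)\delta_n+Mr^3/3$ for $0<r\le R$. Taking $r=R$ once and then $r=2\delta_n/(MR^2)$ gives $\delta_{n+1}\le\delta_n-4\delta_n^3/(3M^2R^6)$. So $O((MR^3/\varepsilon)^2)$ iterations suffice, in any dimension.
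\end{remark}

We now lower the power of $1/\varepsilon$ from two to one, at the price of a factor $d^2$. Assume for the rest of this section that
\begin{equation}\label{eq:smooth}
d\ge2,\quad f\in C^3(X),\quad\Vert D^3f\Vert\le M,\quad j_f=0,\quad \dist(x_0,S)\le R,\quad 0<\varepsilon\le MR^3 .
\end{equation}
Put $b=\varepsilon/(8R^2)$. Choose $\alpha>b$ such that $\Vert\nabla^2f\Vert\le\alpha$ and $16M\Vert\nabla f\Vert\le\alpha^2$ on $B(x_0,3R)$. Write
\[
h_a=f+a\Vert\cdot-z\Vert^2,\qquad \Lambda=MR^3/\varepsilon+\log(\alpha/b).
\]

\begin{algorithm}[H]\caption{Newton Path-Following Algorithm}\label{alg:newton}
\begin{enumerate}
\item \textbf{Initialize:} draw $z$ uniformly from $B=B(x_0,R)$ and set $x=z$, $a=\alpha$.
\item \textbf{Update:} with $\mu=\lambda_{\min}(\nabla^2h_a(x))$ and $\delta=\mu^2/(64MR+16\mu)$, set
\[
a\leftarrow\max\{b,a-\delta\},\qquad\text{then}\qquad x\leftarrow x-\nabla^2h_a(x)^{-1}\nabla h_a(x).
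\]
\item \textbf{Return:} once $a=b$, make $\lceil1+\log(\alpha/b)\rceil$ more updates and return $x$.
\end{enumerate}
\end{algorithm}

By Lemma \ref{lem:generic}, almost surely $P_a(z)=\{y(a)\}$ for all $a>0$. The path $y$ is then continuous, and $\Vert y(a)-z\Vert\le2R$. Let $m_1(x,a)\le\dots\le m_d(x,a)$ be the eigenvalues of $I+\nabla^2f(x)/(2a)$. We write $m_i=m_i(y(a),a)$ and $\omega(a)=1+MR/a$.

\begin{lemma}\label{lem:tail}
For $0<\tau\le1/2$,
\[
\E\int_b^\alpha\omega\,\mathbf 1_{\{0<m_1\le\tau\}}\frac{da}a\le Cd^2\Lambda\tau^2,\qquad
\E\int_b^\alpha\frac{\omega}{m_2}\mathbf 1_{\{0<m_1\le\tau\}}\frac{da}a\le Cd^3\Lambda\tau^2 .
\]
\end{lemma}
\begin{proof}
Let $T_a(x)=x+\nabla f(x)/(2a)$ and $\Omega_a=\{x:m_1(x,a)>0\}$. By \eqref{eq:hess}, $P_a(T_ax)=\{x\}$ for $x\in\Omega_a$. Thus $T_a$ is injective on $\Omega_a$, with Jacobian $\mathcal J_a(x)=\prod_im_i(x,a)$. On $\Omega_a$, the law of $y(a)$ has density $\mathbf 1_B(T_ax)\mathcal J_a(x)/|B|$.

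Fix $A>0$ and consider the window $W=[Ad/(d+2),\,Ad/(d+1)]$. Let $a\in W$, $x\in\Omega_a$ and $T_ax\in B$. With $\theta=a/A$,
\[
m_i(x,A)=\theta m_i(x,a)+1-\theta\ge\max\{\theta m_i(x,a),\,1/(d+1)\}.
\]
Since $\theta^{-d}\le e^2$, it follows that
\begin{equation}\label{eq:jac}
\mathcal J_a(x)\le e^2(d+1)\,m_1(x,a)\mathcal J_A(x),\qquad
\frac{\mathcal J_a(x)}{m_2(x,a)}\le e^2(d+1)^2m_1(x,a)\mathcal J_A(x).
\end{equation}
Moreover, $\Vert T_Ax-T_ax\Vert=(1-\theta)\Vert T_ax-x\Vert\le4R/d$. So $x$ belongs to
\[
U=\Omega_A\cap T_A^{-1}B\big(x_0,(1+4/d)R\big),\qquad\text{and}\qquad\int_U\mathcal J_A\,dx\le e^4|B|
\]
by injectivity of $T_A$.

For fixed $x$, the weights with $0<m_1(x,a)\le\tau$ have $da/a$-measure at most $-\log(1-\tau)\le2\tau$. Integrate \eqref{eq:jac} first in $a$ and then over $U$. Without the factor $\omega$, the two expected integrals over $W$ are at most $Cd\tau^2$ and $Cd^2\tau^2$.

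Cover $[b,\alpha]$ by consecutive windows, starting at $b$. Their left endpoints grow by the factor $(d+2)/(d+1)$. Hence the sum of $\max_W\omega$ over the windows is at most $Cd\Lambda$.
\end{proof}

\begin{lemma}\label{lem:cond}
With probability at least $1/2$, we have $m_1>0$ on $[b,\alpha]$ and
\[
\int_b^\alpha\omega\,(1+m_1^{-2})\frac{da}a\le Cd^2\Lambda\log(d\Lambda).
\]
\end{lemma}
\begin{proof}
Where $m_1>0$, the implicit function theorem gives
\[
a\,y'(a)=-\big(I+\nabla^2f(y)/(2a)\big)^{-1}(y-z).
\]
There, $\lambda(a)=\lambda_{\min}(\nabla^2f(y(a)))$ is locally Lipschitz. At its points of differentiability, $\lambda'=D^3f(y)[v,v,y']$ for a corresponding unit eigenvector $v$.

If $m_1<1$, then $\lambda<0$. Expanding \eqref{eq:hess} at $y$ to third order in the directions $\pm v$ gives $D^3f(y)[v,v,v]=0$. So only the component of $y'$ orthogonal to $v$ contributes to $\lambda'$, and its norm is at most $2R/(am_2)$. Since $m_1=1+\lambda/(2a)$, we obtain
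\[
a|m_1'|\le1+\frac{MR}{am_2}\le\omega\Big(1+\frac1{m_2}\Big)\qquad\text{almost everywhere on }\{0<m_1<1\}.
\]

The choice of $\alpha$ gives $m_1\ge1/2$ at $a=\alpha$. If $m_1$ reaches a value $\tau\le1/4$, it crosses $[\tau,2\tau]$, and then
\[
\tau\le\int_b^\alpha\omega\Big(1+\frac1{m_2}\Big)\mathbf 1_{\{0<m_1\le2\tau\}}\frac{da}a .
\]
By Lemma \ref{lem:tail} and Markov's inequality, this has probability at most $Cd^3\Lambda\tau$. So there is a dyadic $\tau_0\le1/4$ with $\log(1/\tau_0)\le C\log(d\Lambda)$ such that the event $G=\{\min_{[b,\alpha]}m_1>\tau_0\}$ has probability at least $3/4$.

On $G$ we have $m_1^{-2}\le4+\sum_\tau4\tau^{-2}\mathbf 1_{\{m_1\le\tau\}}$, where the sum runs over dyadic $\tau\in[\tau_0,1/2]$. By Lemma \ref{lem:tail}, the integral in the statement, multiplied by $\mathbf 1_G$, has expectation at most $Cd^2\Lambda\log(d\Lambda)$. Apply Markov's inequality once more.
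\end{proof}

\begin{theorem}\label{thm:newton}
Under \eqref{eq:smooth}, with probability at least $1/2$, Algorithm \ref{alg:newton} stops after at most $Cd^2\Lambda\log(d\Lambda)$ updates and returns a point $x$ with $f(x)\le f^*+\varepsilon$.
\end{theorem}
\begin{proof}
We show that before each update
\begin{equation}\label{eq:inv}
\mu>0,\qquad\Vert\nabla h_a(x)\Vert\le\mu^2/(16M).
\end{equation}
This holds initially by the choice of $\alpha$. Assume \eqref{eq:inv}, and let $\bar a>0$ be any weight with
\begin{equation}\label{eq:inv2}
\lambda_{\min}(\nabla^2h_{\bar a}(x))\ge7\mu/8,\qquad\Vert\nabla h_{\bar a}(x)\Vert\le\mu^2/(8M).
\end{equation}
Then $h_{\bar a}$ is convex on $B(x,\mu/(2M))$. On the boundary of this ball,
\[
h_{\bar a}-h_{\bar a}(x)\ge\Big(-\frac1{16}+\frac7{64}-\frac1{48}\Big)\frac{\mu^3}{M^2}>0 .
\]
So the ball contains a local minimizer of $h_{\bar a}$, which is $y(\bar a)$ by Theorem \ref{thm:local}(i).

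Taking $\bar a=a$ gives $\Vert x-z\Vert\le2R+\mu/(2M)$. Hence $2\delta\Vert x-z\Vert\le\mu^2/(16M)$, and also $2\delta\le\mu/8$. Therefore \eqref{eq:inv2} holds for all positive $\bar a\in[a-\delta,a]$. The Newton step thus has length at most $\mu/(7M)$. Afterwards the gradient has norm at most $\mu^2/(98M)$, and the smallest eigenvalue is at least $41\mu/56$. This restores \eqref{eq:inv}.

For these weights, $\Vert y(\bar a)-x\Vert\le\mu/(2M)$ implies $2\bar am_1\le3\mu/2$, where $m_1$ is evaluated at $\bar a$. Hence
\[
\frac1\delta=\frac{64MR}{\mu^2}+\frac{16}\mu\le\frac{36MR}{\bar a^2m_1^2}+\frac{12}{\bar am_1}\le C\,\frac{\omega(\bar a)(1+m_1^{-2})}{\bar a}.
\]
Each update that lowers the weight by $\delta$ therefore contributes at least $1/C$ to the integral in Lemma \ref{lem:cond}. This bounds the number of updates.

At weight $b$, the same ball estimate gives $\mu\le2\lambda_{\min}(\nabla^2h_b(y(b)))\le6\alpha$. So $g=\Vert\nabla h_b(x)\Vert$ starts below $3\alpha^2/M$. Each further update replaces $g$ by at most $Mg^2/(2\mu^2)\le g/32$. By convexity on the ball, after $k=\lceil1+\log(\alpha/b)\rceil$ updates,
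\[
h_b(x)-\min h_b\le\frac{g\mu}{2M}\le\frac{9\alpha^3}{32^kM^2}\le\frac{b^3}{M^2}\le bR^2\le\frac\varepsilon2 .
\]
Finally, $f(x)\le h_b(x)$ and $\min h_b\le f^*+4bR^2=f^*+\varepsilon/2$.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}
\begin{enumerate}[label=(\roman*)]
\item Convex functions have $j_f=0$.
\item The indicator of the matrices of rank at most $k$ has $j_f=0$. By the Eckart--Young theorem, the set of best approximations is a singleton or infinite.
\item The jump of a sum of functions in separate variables is the largest of their jumps, because its proximal sets are products.
\item Let $f(x)=\langle x,Qx\rangle+\iota_{B(0,1)}(x)$, where $\lambda_{\min}(Q)<0$ is simple with unit eigenvector $v$, as in \cite[Example 7.1]{BLT}. Then $P_a(0)=\{\pm v\}$ for small $a$, so $j_f=2$. If the eigenvalue is multiple, then $j_f=0$ by the next proposition.
\end{enumerate}
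\end{example}

\begin{proposition}\label{prop:lift}
Let $G:X\times\R\to(-\infty,+\infty]$ be convex, and let $F(x,s)=G(x,\Vert x\Vert^2+\Vert s\Vert^2)$ for $s\in\R^m$.
\begin{enumerate}[label=(\roman*)]
\item If $m\ge2$ and $F$ is proper, lsc and bounded below, then $j_F=0$.
\item Let $m=1$ and $G(x,t)=\sup\{-at+\langle u,x\rangle+c:\ -a\Vert\cdot\Vert^2+\langle u,\cdot\rangle+c\le f\}$. Then $F$ is lsc, $F(\cdot,0)=f$, $\inf F=f^*$ and $j_F=0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\phi(x,s)=-a(\Vert x\Vert^2+\Vert s\Vert^2)+\langle u,x\rangle+\langle w,s\rangle$ with $a>0$. The map $(x,s)\mapsto(x,\Vert x\Vert^2+\Vert s\Vert^2)$ sends $\argmin(F-\phi)$ onto the minimizers of the convex function
\[
H(x,t)=G(x,t)+at-\langle u,x\rangle-\Vert w\Vert\sqrt{t-\Vert x\Vert^2},\qquad t\ge\Vert x\Vert^2 .
\]
If $H$ has several minimizers, it has infinitely many. If it has a single one $(x,t)$, the preimage is one point, unless $w=0$ and $t>\Vert x\Vert^2$. In that case the preimage is a sphere in $\R^m$, which is infinite for $m\ge2$. This proves (i).

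In (ii), the first three claims hold because $f$ is the supremum of its elementary minorants, which include the constant $f^*$. Let $w=0$ and $\bar x\in Y(a,u)$. The definition of $G$ gives $H\ge-\Psi(a,u)=H(\bar x,\Vert\bar x\Vert^2)$. So a unique minimizer of $H$ has $t=\Vert x\Vert^2$, and the exceptional case does not occur.
\end{proof}

Part (i) gives nonconvex functions covered by Theorem \ref{thm:newton}, such as $\langle x,Qx\rangle+(1+\Vert x\Vert^2)^{3/2}$ with a multiple smallest eigenvalue below $-3/2$. Part (ii) shows that every lsc function bounded below is a hyperplane section of a function without jumps. Evaluating this extension is a global problem, so it gives no shortcut for minimizing $f$.

We end with indicators of finite sets $K\subset X$. The \emph{Delaunay graph} of $K$ joins $p$ and $q$ when $\{p,q\}$ is the set of nearest points of $K$ to some $z$. Thus $j_{\iota_K}$ is the length of its longest edge.

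\begin{theorem}
Any two points $p,q$ of a finite set $K\subset\R^d$ are joined in its Delaunay graph by a path of Euclidean length at most $\sqrt{10d}\,\Vert p-q\Vert$. For $K=\{0,1\}^d$, the factor cannot be smaller than $\sqrt d$.
\end{theorem}
\begin{proof}
Put $m=(p+q)/2$ and $h=\Vert p-q\Vert/2>0$. Let $z$ be uniform in $B(m,h/2)$. Apply Lemma \ref{lem:main} to $f=\iota_K$ with $\alpha=1$ and $\phi^*=(1,2p)$. Then $Y(\phi_{z,t})$ is the set of nearest points to $p+t(z-p)$. Choose $t_0$ so small that this set is $\{p\}$ for all $z$ and all $t\le t_0$.

Condition (a) holds with $c(t)=p+t(m-p)$ and $D(t)=2th$. Condition (b) holds with $V(z)=4\Vert z-p\Vert^2$, since $\Vert y_1-p\Vert\le2\Vert z-p\Vert$. As $\E V\le5h^2$, we get $\E\ell\le h\sqrt{10d}$.

Points with three nearest neighbors lie in finitely many affine subspaces of codimension two. Almost surely, the segment $[p,z]$ contains no such point, and $z$ lies on no bisector. Then $\ell$ is the length of a walk in the Delaunay graph from $p$ to the point of $K$ nearest to $z$. The same holds for $q$. The two walks together have expected length at most $2h\sqrt{10d}$.

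For $K=\{0,1\}^d$, the graph consists of the edges of the cube. Opposite vertices have Euclidean distance $\sqrt d$ and graph distance $d$.
\end{proof}

\end{document}
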